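# The Hahn–Banach–Lagrange theorem for arbitrary semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Hahn–Banach–Lagrange theorem of Simons from vector spaces to arbitrary semigroups, with no assumption of commutativity, cancellation or amenability. The dominating functional must be homogeneous, but it need only be subadditive up to a constant $\delta\ge0$. The functional produced is homogeneous and additive up to the same constant, which is best possible. It may take the value $-\infty$, but it can be chosen real if the semigroup is a group and the dominating functional is real. As applications, we find the best constant in Polymath's commutator inequality for length functions, and we show that a submultiplicative spectral radius is permutable on every multiplicative subsemigroup of a Banach algebra.

*Keywords:* Sublinear functional; Hahn–Banach theorems; Sandwich theorem; Noncommutative semigroup; Quasimorphism; Spectral radius

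*Mathematics Subject Classifications 2020:* 46A22; 39B62; 20F65; 47D03

## 1. Introduction

The purpose of this article is to show that the Hahn–Banach–Lagrange theorem needs no structure on the underlying space beyond an associative operation. In its original form [17, Theorem 2.9], the theorem concerns a sublinear functional $S$ on a real vector space $E$, a convex set $C$, a proper convex function $k$ on $C$, and a map $j:C\to E$ that is convex for the ordering defined by $S$. It provides a linear functional $L\le S$ such that
$$\inf_C\,[L\circ j+k]=\inf_C\,[S\circ j+k]. \tag{1.1}$$

Within vector spaces, much more is now known. A midpoint condition of König's type can replace the convexity hypotheses [18, Corollary 5.3], and related results have been obtained under "infsup-convexity" [14]. There are also versions for convex $S$ [18, Theorem 6.1] and for sublinear $S$ taking the value $+\infty$ [7].

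Outside vector spaces, the basic results are the sandwich theorems of Kaufman [10], Kranz [12] and Fuchssteiner [8] for commutative semigroups; see also [3]. Gajda and Kominek [9] treated certain noncommutative semigroups, under hypotheses of weak commutativity or amenability, and Badora [1] studied classes of groups with a Hahn–Banach property. The work closest to ours is that of Polymath [15], which shows that a real homogeneous subadditive function on a *group* factors through the abelianization. For such functions, our theorem can be deduced from [15] and the commutative theory. However, the argument of [15] depends on inverses, and its quantitative form does not give the best constant.

Our main result is Theorem 2.10. In it, $E$ is any semigroup, $S(x^m)=mS(x)$, and $S(xy)\le S(x)+S(y)+\delta$. The linear functionals are replaced by homogeneous functions $L:E\to[-\infty,\infty[$ that are additive to within the *same* $\delta$. For arbitrary $j$ and real $k$, we give an exact formula for the largest value of the left side of (1.1) among such $L\le S$, and we show that this value is attained. Under a midpoint condition, we obtain (1.1) itself. The main new step is the interchange inequality of Lemma 2.3. When $\delta=0$, it says that $S$ cannot detect the order of the factors in a product. When $\delta>0$, the order does matter, and the inequality gives the sharp bound on its effect.

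In section 3, we recover the theorem for vector spaces, and we derive support, sandwich and extension theorems. The support theorem shows that our hypotheses on $S$ are necessary as well as sufficient.

In section 4, we show by examples that the constant $\delta$ in the conclusion cannot be reduced, and that the value $-\infty$ cannot be avoided.

In section 5, we return to groups. We replace the bound $5c$ in the key estimate of [15] by $2c$, and we prove that this is optimal.

In section 6, we consider the spectral radius. Longstaff and Radjavi [13] proved that submultiplicativity implies permutability for special classes of operator semigroups. We prove it for all multiplicative subsemigroups of complex Banach algebras.

Semigroups are nonempty and, unless we say otherwise, are written multiplicatively. We say that $\alpha,\beta\in[-\infty,\infty[$ *differ by at most* $\eta$ if $\alpha\le\beta+\eta$ and $\beta\le\alpha+\eta$.

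## 2. The Hahn–Banach–Lagrange theorem for semigroups

We prove Theorem 2.10 by passing to an auxiliary functional that is exactly subadditive and is defined on a commutative monoid. Lemmas 2.3 and 2.5 ensure that nothing is lost in this passage.

**Definition 2.1** Let $E$ be a semigroup and $\delta\ge0$. A function $S:E\to[-\infty,\infty[$ is *$\delta$-sublinear* if, for all $x,y\in E$ and all integers $m\ge1$,
$$S(xy)\le S(x)+S(y)+\delta\quad\text{and}\quad S(x^m)=mS(x).$$
A $\delta$-sublinear function $L$ is *$\delta$-linear* if, in addition, $L(x)+L(y)\le L(xy)+\delta$ for all $x,y\in E$.

Thus "$0$-linear" means "additive". On a group, the real $\delta$-linear functions are the homogeneous quasimorphisms of defect at most $\delta$.

We write $E^1$ for $E$ with a new identity $1$ adjoined, and we put $x^0:=1$. A $\delta$-sublinear function $S$ will always be extended to $E^1$ by $S(1):=0$. The extension is again $\delta$-sublinear.

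**LEMMA 2.2** *Let $S$ be $\delta$-sublinear on a semigroup $E$, and let $x,y,z,u,v\in E^1$. Then:*

(a) $S(xy)=S(yx)$.

(b) $S(xyz)\le S(xz)+S(y)+\delta$.

(c) *For every integer $M\ge2$,*
$$S(xyz)\le \tfrac1M\,S(xy^Mz)+\big(1-\tfrac1M\big)S(xz)+\delta.$$

(d) *Let $\alpha,K\in\mathbb R$ satisfy $S(uv)\le\alpha$, $S(u)\le K$ and $S(v)\le K$. If $w$ is a product, in any order, of $p\ge0$ factors $u$ and $q\ge0$ factors $v$, then*
$$S(w)\le \min(p,q)(\alpha+\delta)+K|p-q|.$$

*Proof* (a) For $m\ge2$,
$$mS(xy)=S\big(x(yx)^{m-1}y\big)\le (m-1)S(yx)+S(x)+S(y)+2\delta.$$
Since $S(x)+S(y)<\infty$, dividing by $m$ and letting $m\to\infty$ gives $S(xy)\le S(yx)$. The reverse inequality follows by symmetry.

(b) From (a), $S(xyz)=S(zxy)\le S(zx)+S(y)+\delta=S(xz)+S(y)+\delta$. We shall call this step *deleting* the factor $y$.

(c) Put $t:=zx$. Deleting the first $M-1$ factors $t$ from $(yt)^M$, we obtain
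$$MS(xyz)=S\big((yt)^M\big)\le S(y^Mt)+(M-1)(S(t)+\delta).$$
The result follows since, from (a), $S(y^Mt)=S(xy^Mz)$ and $S(t)=S(xz)$.

(d) As long as factors of both kinds remain, two adjacent factors form $uv$ or $vu$. From (a) and (b), this pair can be deleted at a cost of at most $\alpha+\delta$. After $\min(p,q)$ deletions, we are left with $u^{|p-q|}$ or $v^{|p-q|}$. ■

We now come to the interchange inequality.

**LEMMA 2.3** *Let $S$ be $\delta$-sublinear on a semigroup $E$. Then:*

(a) *For all $a,b,c,d\in E^1$, $\;S(abcd)\le S(badc)+2\delta$.*

(b) *For all $p,q,r,s,t\in E^1$, $\;S(pqrst)$ and $S(psrqt)$ differ by at most $2\delta$.*

*Proof* (a) Put $u:=ba$ and $v:=dc$. Choose real numbers $\alpha\ge S(uv)$ and
$$K\ge\max\{0,\ S(u),\ S(v),\ S(bc)+\delta,\ S(da)+\delta\}.$$
Fix integers $M\ge2$ and $n\ge1$. Let $\xi_1,\dots,\xi_n$ be independent random variables, each equal to $M$ with probability $1/M$ and to $0$ otherwise. Define
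$$W:=\big(b(cd)^{\xi_1}a\big)\cdots\big(b(cd)^{\xi_n}a\big).$$
Starting from $(bcda)^n$, we apply Lemma 2.2(c) to each of the $n$ factors $cd$ in turn. This gives
$$nS(abcd)=S\big((bcda)^n\big)\le \mathbb E\,S(W)+n\delta. \tag{2.1}$$
The expectation is a finite sum with positive weights, so the value $-\infty$ causes no difficulty.

Let $B$ be the number of $i$ with $\xi_i=M$. The $i$th bracket in $W$ equals $u$ if $\xi_i=0$, and it equals $(bc)v^{M-1}(da)$ if $\xi_i=M$. Delete $bc$ and $da$ from every bracket of the second kind. What remains is a product of $p:=n-B$ factors $u$ and $q:=(M-1)B$ factors $v$. Since $|\min(p,q)-p|\le|p-q|$, Lemma 2.2(b) and (d) give
$$S(W)\le 2KB+p(\alpha+\delta)+\big(K+|\alpha+\delta|\big)|p-q|. \tag{2.2}$$

Now $\mathbb EB=n/M$ and $\mathbb Ep=n(1-1/M)$. Further, $p-q=n-MB$ has mean $0$ and variance $n(M-1)$, so $\mathbb E|p-q|\le\sqrt{n(M-1)}$. Combining (2.1) and (2.2),
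$$S(abcd)\le\delta+\frac{2K}{M}+\Big(1-\frac1M\Big)(\alpha+\delta)+\big(K+|\alpha+\delta|\big)\sqrt{\frac{M-1}{n}}.$$
Letting first $n\to\infty$ and then $M\to\infty$, we obtain $S(abcd)\le\alpha+2\delta$. Since $\alpha$ was any real number with $\alpha\ge S(badc)$, this proves (a).

(b) From (a) and Lemma 2.2(a),
$$S(pqrst)=S\big((tp)qrs\big)\le S\big(q(tp)sr\big)+2\delta=S(psrqt)+2\delta.$$
The other inequality follows by exchanging $q$ and $s$. ■

*Remark 2.4* The idea of averaging over a random walk whose fluctuations are of order $\sqrt n$ comes from [15, section 2]. The walk used there is built from a cancellation of $w$ against $w^{-1}$, which is not available here. It is observed in [15, section 4.1] that noncommutative free monoids carry homogeneous bi-invariant *metrics*. This does not conflict with Lemma 2.3, since the associated length function is the word length, which is additive.

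The next lemma absorbs two factors $xy$ with each interchange. It is an inverse-free counterpart of the commutator identities of Culler [6] and Bavard [2].

**LEMMA 2.5** *Let $S$ be $\delta$-sublinear on a semigroup $E$, $x,y,z\in E^1$ and $m\ge1$. Then $S((xy)^mz)$ and $S(x^my^mz)$ differ by at most $m\delta$.*

*Proof* For $0\le i\le m$, let $w_i:=x^iy^i(xy)^{m-i}z$. Then $w_0=w_1=(xy)^mz$ and $w_m=x^my^mz$. If $i\le m-2$, then
$$w_i=x^i\cdot y^i\cdot xy\cdot x\cdot y(xy)^{m-i-2}z,$$
and interchanging the second and fourth of these five factors gives $w_{i+2}$. Thus $w_m$ is reached from $w_0$ or $w_1$ by $\lfloor m/2\rfloor$ interchanges, and Lemma 2.3(b) applies. ■

We now define the auxiliary functional. Let $F$ be the free commutative monoid on the set $E$, written additively, and let $\langle y\rangle$ be the generator corresponding to $y\in E$. Put $P(0):=0$ and
$$P\big(\langle y_1\rangle+\dots+\langle y_n\rangle\big):=\limsup_{m\to\infty}\frac{S(y_1^m\cdots y_n^m)}{m}. \tag{2.3}$$
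Limits of this type were used for conjugation-invariant norms on groups by Calegari and Zhuang [5] and by Kawasaki [11].

**LEMMA 2.6** *Let $S$ be $\delta$-sublinear on a semigroup $E$. Then (2.3) defines a subadditive function $P:F\to[-\infty,\infty[$. For all $x,y\in E$, $c\in F$ and $N\ge1$:*

(a) $P(\langle y\rangle)=S(y)$ *and* $P(Nc)=NP(c)$.

(b) $P(\langle y^N\rangle+c)=P(N\langle y\rangle+c)$.

(c) $P(\langle xy\rangle+c)$ *and* $P(\langle x\rangle+\langle y\rangle+c)$ *differ by at most $\delta$.*

(d) *The upper limit in (2.3) is a limit, and it equals*
$$\inf_{m\ge1}\frac{S(y_1^m\cdots y_n^m)+(n-1)\delta}{m}.$$

*Proof* From Lemma 2.3(b), a permutation of $y_1,\dots,y_n$ changes $S(y_1^m\cdots y_n^m)$ by at most $2n\delta$, whatever the value of $m$. So $P$ is well defined. The $\delta$-sublinearity of $S$ shows that the right side of (2.3) is at most $\sum_i S(y_i)<\infty$, and that $P$ is subadditive.

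The first assertion of (a) is clear. For the second, let $c=\sum_i\langle y_i\rangle$, and order the generators in $Nc$ so that the product in (2.3) is $(y_1^m\cdots y_n^m)^N$. Part (b) is immediate from (2.3), and (c) follows from Lemma 2.5.

Finally, (a), (b) and (c) give, for $c=\sum_{i=1}^n\langle y_i\rangle$ and all $m\ge1$,
$$mP(c)=P\Big(\sum_i\langle y_i^m\rangle\Big)\le S(y_1^m\cdots y_n^m)+(n-1)\delta.$$
So $P(c)$ is at most the infimum in (d). That infimum is at most the lower limit of the sequence in (2.3), and (d) follows. ■

The commutative result that we need is a form of Fuchssteiner's sandwich theorem [8]. We include a proof for completeness.

**LEMMA 2.7** *Let $F$ be a submonoid of an abelian group and $P:F\to[-\infty,\infty[$ be subadditive. Let $A$ be a submonoid of $F\times\mathbb R$ such that $\lambda\le P(w)$ for all $(w,\lambda)\in A$. Put*
$$R:=\{(u,v,\kappa)\in F\times F\times\mathbb R:\ P(u+c)\le P(v+c)+\kappa\text{ for all }c\in F\}.$$
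*Then there exists an additive function $\Lambda:F\to[-\infty,\infty[$ such that $\Lambda\le P$ on $F$,*
$$(w,\lambda)\in A\Rightarrow\Lambda(w)\ge\lambda,\qquad\text{and}\qquad(u,v,\kappa)\in R\Rightarrow\Lambda(u)\le\Lambda(v)+\kappa.$$

*Proof* The set $R$ contains every $(c,c,0)$ and is closed under addition. If $(u,v,\kappa)$ and $(v,v',\kappa')$ belong to $R$, then so does $(u,v',\kappa+\kappa')$. Let $H$ be the set of $v\in F$ for which there exist
$$c\in F,\ (w_0,\lambda_0)\in A\text{ and }\kappa_0\in\mathbb R\quad\text{such that}\quad(w_0,v+c,\kappa_0)\in R. \tag{2.4}$$
The properties of $R$ just listed show that $A\subset H\times\mathbb R$,
$$u+v\in H\iff u,v\in H,\qquad\text{and}\qquad\big[u\in H,\ (u,v,\kappa)\in R\big]\Rightarrow v\in H. \tag{2.5}$$
Moreover, $P$ is real on $H$, because (2.4) gives $\lambda_0\le P(w_0)\le P(v)+P(c)+\kappa_0$.

Let $G$ be the group $H-H$, and define a submonoid of $G\times\mathbb R$ by
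$$\Gamma:=\{(u-v-w,\ \kappa-\lambda):\ u,v\in H,\ (u,v,\kappa)\in R,\ (w,\lambda)\in A\}.$$
Let $v\in H$. Since $(v,0,P(v))\in R$, we have $(v,P(v))\in\Gamma$. In the notation of (2.4), both $v+c$ and $c$ lie in $H$, by (2.5). So $\Gamma$ contains $(-v-c,\kappa_0-\lambda_0)$ and $(c,P(c))$, whose sum has first coordinate $-v$. It follows that $\Gamma$ projects onto $G$.

We next prove that
$$(0,t)\in\Gamma\Rightarrow t\ge0. \tag{2.6}$$
Indeed, let $t=\kappa-\lambda$, where $v\in H$, $(v+w,v,\kappa)\in R$ and $(w,\lambda)\in A$. In the notation of (2.4), for all $N\ge1$,
$$\lambda_0+N\lambda\le P(w_0+Nw)\le P(v+c+Nw)+\kappa_0\le P(v+c)+N\kappa+\kappa_0.$$
Dividing by $N$ and letting $N\to\infty$ gives $\lambda\le\kappa$, which is (2.6).

Define $T(g):=\inf\{t:(g,t)\in\Gamma\}$ for $g\in G$. There exists $t'$ with $(-g,t')\in\Gamma$, and then (2.6) gives $T(g)\ge-t'$. So $T$ is real and subadditive. For fixed $g$, the function $h\mapsto T(g+h)-T(h)$ lies between $-T(-g)$ and $T(g)$. Fix an invariant mean on the abelian group $G$, and let $\Lambda(g)$ be its value on this function. Then $\Lambda$ is additive and $\Lambda\le T$ on $G$.

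Now $\Gamma$ contains $(v,P(v))$ for $v\in H$, it contains $(-w,-\lambda)$ for $(w,\lambda)\in A$, and it contains $(u-v,\kappa)$ for $(u,v,\kappa)\in R$ with $u,v\in H$. So $\Lambda$ satisfies the three required inequalities on $H$. Restrict $\Lambda$ to $H$, and extend it by $-\infty$ on $F\setminus H$. From (2.5), the resulting function is additive and satisfies the three inequalities on $F$. ■

**Definition 2.8** Let $S$ be $\delta$-sublinear on a semigroup $E$, $C$ be a nonempty set, $j:C\to E$ and $k:C\to\mathbb R$. We call the pair $(j,k)$ *$S$-midconvex* if, for all $x_1,x_2\in C$ and $\varepsilon>0$, there exists $x\in C$ such that, for infinitely many $m\ge1$,
$$w\in E^1\Rightarrow S\big(j(x)^{2m}w\big)+2mk(x)\le S\big(j(x_1)^mj(x_2)^mw\big)+m\big[k(x_1)+k(x_2)+\varepsilon\big]. \tag{2.7}$$

*Remark 2.9* If $\delta=0$, then Lemma 2.3(b) shows that $S$ is unchanged by every permutation of the factors of a product. In this case it suffices to verify (2.7) for $m=1$, since $m$ applications of that inequality give (2.7) for general $m$.

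**THEOREM 2.10** *Let $E$ be a semigroup, $\delta\ge0$ and $S:E\to[-\infty,\infty[$ be $\delta$-sublinear. Let $C$ be a nonempty set, $j:C\to E$ and $k:C\to\mathbb R$. Put*
$$\gamma:=\inf_{\substack{m,n\ge1\\ x_1,\dots,x_n\in C}}\left[\frac{S\big(j(x_1)^m\cdots j(x_n)^m\big)+(n-1)\delta}{mn}+\frac1n\sum_{i=1}^nk(x_i)\right].$$

(a) *Every $\delta$-linear function $L$ with $L\le S$ on $E$ satisfies $\inf_C[L\circ j+k]\le\gamma$, and there exists such a function for which*
$$\inf_C\,[L\circ j+k]=\gamma.$$

(b) *If $(j,k)$ is $S$-midconvex, then there exists a $\delta$-linear function $L$ such that $L\le S$ on $E$ and*
$$\inf_C\,[L\circ j+k]=\inf_C\,[S\circ j+k].$$

(c) *If $E$ is a group and $S$ is real, then the functions whose existence is asserted in* (a) *and* (b) *can be chosen real.*

*Proof* (a) If $L$ is $\delta$-linear and $L\le S$, then
$$m\sum_{i=1}^nL(j(x_i))\le L\big(j(x_1)^m\cdots j(x_n)^m\big)+(n-1)\delta\le S\big(j(x_1)^m\cdots j(x_n)^m\big)+(n-1)\delta.$$
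Adding $m\sum_ik(x_i)$ and dividing by $mn$ gives the first assertion.

Let $F$ and $P$ be as in Lemma 2.6, and write
$$\beta_n:=\inf_{x_1,\dots,x_n\in C}\Big[P\Big(\sum_{i=1}^n\langle j(x_i)\rangle\Big)+\sum_{i=1}^nk(x_i)\Big].$$
From Lemma 2.6(d),
$$\gamma=\inf_{n\ge1}\beta_n/n. \tag{2.8}$$
If $\gamma=-\infty$, we can take $L\equiv-\infty$. Otherwise $\gamma\in\mathbb R$, and we let $A$ be the submonoid of $F\times\mathbb R$ generated by the pairs $(\langle j(x)\rangle,\gamma-k(x))$, $x\in C$. From (2.8), $\lambda\le P(w)$ for all $(w,\lambda)\in A$. Let $\Lambda$ be given by Lemma 2.7, and define $L(y):=\Lambda(\langle y\rangle)$. Then $L\le S$ on $E$ and $L\circ j+k\ge\gamma$ on $C$.

From Lemma 2.6(b) and (c), the set $R$ of Lemma 2.7 contains the triples
$$(\langle y^N\rangle,\ N\langle y\rangle,\ 0)\quad\text{and}\quad(\langle yz\rangle,\ \langle y\rangle+\langle z\rangle,\ \delta)\qquad(y,z\in E,\ N\ge1),$$
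as well as those obtained by exchanging their first two entries. Hence $L$ is $\delta$-linear, which proves (a).

(b) Since $\beta_1=\inf_C[S\circ j+k]$, it suffices, by (a) and (2.8), to prove that $\beta_n\ge n\beta_1$ for all $n$. We may suppose that $\beta_1\in\mathbb R$.

Let $x_1,x_2,\varepsilon$ and $x$ be as in Definition 2.8, and let $c=\langle y_1\rangle+\dots+\langle y_r\rangle\in F$. Take $w:=y_1^m\cdots y_r^m$ in (2.7), divide by $m$, and let $m\to\infty$ through the values for which (2.7) holds. From Lemma 2.6(d),
$$P\big(2\langle j(x)\rangle+c\big)+2k(x)\le P\big(\langle j(x_1)\rangle+\langle j(x_2)\rangle+c\big)+k(x_1)+k(x_2)+\varepsilon.$$
Given $2n$ points of $C$, we group them in $n$ pairs and apply this inequality to each pair in turn. Using Lemma 2.6(a) and letting $\varepsilon\to0$, we obtain $2\beta_n\le\beta_{2n}$. On the other hand, the sequence $(\beta_n)$ is subadditive, because $P$ is. Thus, if $2^l>n$,
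$$2^l\beta_1\le\beta_{2^l}\le\beta_n+(2^l-n)\beta_1,$$
and so $\beta_n\ge n\beta_1$.

(c) A $\delta$-linear function on a group that is finite at one point $z$ is finite everywhere, since $L(z)\le L(y)+L(y^{-1}z)+\delta$. This settles the case $\gamma\in\mathbb R$. If $\gamma=-\infty$, then any $\delta$-linear $L\le S$ will do. To find a real one, apply (a) to a one-point set, with $j$ taking the identity of the group as its value and $k=0$. For these data, $\gamma=0$. ■

*Remark 2.11* Theorem 2.10(a) shows that (1.1) holds for some $\delta$-linear $L\le S$ if, and only if, $\gamma=\inf_C[S\circ j+k]$. When $\delta=0$, Remark 2.9 allows us to take $m=1$ in the definition of $\gamma$. So, for every $0$-sublinear $S$ on a semigroup,
$$\max_{L\text{ additive},\ L\le S}\ \inf_C\,[L\circ j+k]=\inf_{\substack{n\ge1\\x_1,\dots,x_n\in C}}\frac{S\big(j(x_1)\cdots j(x_n)\big)+k(x_1)+\dots+k(x_n)}{n}.$$

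## 3. Applications to functional analysis

We first check that Theorem 2.10 contains the known theorem for vector spaces. Corollary 3.1 includes [18, Corollary 5.3]. It also includes [17, Theorem 2.9]: replace $C$ by $\operatorname{dom}k$ and take $x:=\frac12(x_1+x_2)$.

**COROLLARY 3.1** *Let $E$ be a real vector space, $S:E\to\mathbb R$ be sublinear, $C$ be a nonempty set, $j:C\to E$ and $k:C\to\mathbb R$. Suppose that, for all $x_1,x_2\in C$ and $\varepsilon>0$, there exists $x\in C$ such that*
$$S\big(2j(x)-j(x_1)-j(x_2)\big)+2k(x)\le k(x_1)+k(x_2)+\varepsilon.$$
*Then there exists a linear functional $L\le S$ satisfying (1.1).*

*Proof* Regard $E$ as a group under addition, and take $\delta=0$. The hypothesis and the sublinearity of $S$ give (2.7) for all $m$. So Theorem 2.10(b) and (c) give a real additive $L\le S$ satisfying (1.1). For each $y\in E$, the additive function $t\mapsto L(ty)$ is bounded above on $[0,1]$, and hence is linear. ■

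Corollary 3.2 is the *support theorem*. It shows that the class of functions $S$ in Theorem 2.10 cannot be enlarged, even if $C$ is restricted to be a single point.

**COROLLARY 3.2** *Let $E$ be a semigroup, $\delta\ge0$ and $S:E\to[-\infty,\infty[$. Then $S$ is $\delta$-sublinear if, and only if, for every $y\in E$ there exists a $\delta$-linear function $L$ such that $L\le S$ on $E$ and $L(y)=S(y)$.*

*Proof* If $S$ is $\delta$-sublinear, apply Theorem 2.10(b) with $C:=\{y\}$, $j(y):=y$ and $k:=0$. Conversely, both conditions defining $\delta$-sublinearity are preserved under pointwise maxima. ■

Corollary 3.3 is the *sandwich theorem*. When $\delta=0$, the hypotheses on $T$ say only that $T$ is superadditive and $T\le S$.

**COROLLARY 3.3** *Let $S$ be $\delta$-sublinear on a semigroup $E$. Let $T:E\to[-\infty,\infty[$ satisfy $T\le S$ and, for all $x,y\in E$ and $m\ge1$,*
$$T(x)+T(y)\le T(xy)+\delta\quad\text{and}\quad mT(x)\le T(x^m).$$
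*Then there exists a $\delta$-linear function $L$ such that $T\le L\le S$ on $E$.*

*Proof* Let $C:=\{x\in E:T(x)>-\infty\}$. If $C$ is empty, take $L\equiv-\infty$. Otherwise, let $j$ be the inclusion map and $k:=-T|_C$. Since
$$m\sum_{i=1}^nT(x_i)\le T(x_1^m\cdots x_n^m)+(n-1)\delta\le S(x_1^m\cdots x_n^m)+(n-1)\delta,$$
we have $\gamma\ge0$, and Theorem 2.10(a) applies. ■

A real $\delta$-linear function $L$ on a group vanishes at the identity, by homogeneity. Hence $m|L(y)+L(y^{-1})|\le\delta$ for all $m\ge1$, and so
$$L(y^{-1})=-L(y). \tag{3.1}$$
This leads to the *extension theorem*.

**COROLLARY 3.4** *Let $E$ be a group, $S:E\to\mathbb R$ be $\delta$-sublinear, $E_0$ be a subgroup of $E$, and $M:E_0\to\mathbb R$ be $\delta$-linear with $M\le S$ on $E_0$. Then $M$ extends to a real $\delta$-linear function $L$ such that $L\le S$ on $E$.*

*Proof* Apply Corollary 3.3 with $T:=M$ on $E_0$ and $T:=-\infty$ elsewhere. The resulting $L$ is real, as in the proof of Theorem 2.10(c). We have $L\ge M$ on $E_0$, and (3.1) turns this into an equality. ■

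## 4. The sharpness of the theorem

*Example 4.1* Let $E$ be the free semigroup on three letters $a,b,c$, which we identify with $0,1,2\in\mathbb Z/3\mathbb Z$. For letters $s$ and $t$, let $f(s,t)\in\{-1,0,1\}$ be congruent to $t-s$. Define the winding number of a word by
$$\omega(s_1\cdots s_n):=\tfrac13\big[f(s_1,s_2)+\dots+f(s_{n-1},s_n)+f(s_n,s_1)\big].$$
This is an integer, and $\omega(x^m)=m\omega(x)$. Also, $3[\omega(xy)-\omega(x)-\omega(y)]$ is a sum of four numbers from $\{-1,0,1\}$. As it is a multiple of $3$, its absolute value is at most $3$. Thus $\omega$ is $1$-linear. Note that $\omega(abc)=1$ and $\omega(bac)=-1$.

Let $\delta>0$ and $S:=\delta\omega$. Then $S(abc)=S(bac)+2\delta$, so the constant in Lemma 2.3 is best possible. Suppose next that $L$ is $\eta$-linear, $L\le S$ and $L(abc)=S(abc)$. Lemma 2.3, applied to $L$, gives
$$\delta=L(abc)\le L(bac)+2\eta\le-\delta+2\eta,$$
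and so $\eta\ge\delta$. Thus the constant $\delta$ in the conclusion of Theorem 2.10 cannot be reduced.

The same function shows that the homogeneity of $S$ cannot be omitted from Corollary 3.3. Indeed, $\omega-1$ is superadditive and $\omega+1$ is subadditive. An additive $L$ between them would satisfy $m|L(x)-\omega(x)|\le1$ for all $x$ and $m$. It would therefore equal $\omega$, which is not additive.

*Example 4.2* As in the commutative theory, the value $-\infty$ must be allowed for $L$, even when $S$ is real. Let $E:=\{1,2,\dots\}\cup\{\infty\}$ under addition, and put $S(n):=n$ and $S(\infty):=0$. Then $S$ is $0$-sublinear. If $L$ is $\delta$-linear and $L(1)=S(1)$, then $n+L(\infty)\le L(\infty)+\delta$ for all $n$, and so $L(\infty)=-\infty$.

## 5. A sharp result on length functions

Let $G$ be a group and $c\ge0$. Suppose that $\ell:G\to\mathbb R$ satisfies
$$\ell(xy)\le\ell(x)+\ell(y)\quad\text{and}\quad\ell(x^2)\ge2\ell(x)-c\qquad(x,y\in G). \tag{5.1}$$
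Write $[x,y]:=xyx^{-1}y^{-1}$. For $g\in[G,G]$, let $\operatorname{cl}(g)$ be the least number of commutators with product $g$, and let $\operatorname{scl}(g):=\lim_m\operatorname{cl}(g^m)/m$.

It is proved in [15, Propositions 2.1 and 4.3] that $\ell([x,y])\le5c$ and $\ell(g)\le(5\operatorname{scl}(g)+1)c$. The authors suggest there that the factor $5$ can be lowered. Theorem 5.1 gives its optimal value in the first inequality.

**THEOREM 5.1** *Let $G$ be a group and $\ell:G\to\mathbb R$ satisfy (5.1).*

(a) *For every $g\in G$, there exists a real $c$-linear function $L\le\ell$ such that $\ell(g)\le L(g)+c$.*

(b) *For all $x,y\in G$ and $g\in[G,G]$,*
$$\ell([x,y])\le2c\quad\text{and}\quad\ell(g)\le(2\operatorname{scl}(g)+1)c.$$

(c) *In general, the factor $2$ in the inequality $\ell([x,y])\le2c$ cannot be reduced.*

*Proof* (a) By subadditivity, the limit $S(x):=\lim_m\ell(x^m)/m$ exists and $S\le\ell$. From (5.1), $\ell(x^{2^l})-c\ge2^l(\ell(x)-c)$ for all $l\ge1$, so $\ell\le S+c$. Clearly $S(x^m)=mS(x)$. Also, $S$ is invariant under conjugation, because $\ell(zx^mz^{-1})\le\ell(x^m)+\ell(z)+\ell(z^{-1})$.

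Now $(xy)^m$ is the product of $x^m$ and $m$ conjugates of $y$. Consequently,
$$mS(xy)\le\ell\big((xy)^m\big)\le\big(mS(x)+c\big)+m\big(S(y)+c\big).$$
Dividing by $m$ and letting $m\to\infty$, we see that $S$ is $c$-sublinear. Corollary 3.2 gives a $c$-linear $L\le S$ with $L(g)=S(g)$. Since $L$ is finite at $g$, it is real, and (a) follows.

(b) Let $L$ be real and $c$-linear. From Lemma 2.2(a) and (3.1),
$$L([x,y])\le L(xyx^{-1})+L(y^{-1})+c=c.$$
Hence $mL(g)=L(g^m)\le2c\operatorname{cl}(g^m)$ for $g\in[G,G]$, and so $L(g)\le2c\operatorname{scl}(g)$. Both inequalities now follow from (a).

(c) The free group on two generators carries a homogeneous quasimorphism $\varphi$ whose defect $D:=\sup_{x,y}|\varphi(xy)-\varphi(x)-\varphi(y)|$ is positive [4, chapter 2]. A lemma of Bavard ([2]; see also [4, chapter 2]) states that every homogeneous quasimorphism satisfies $\sup_{x,y}\varphi([x,y])=D$. The function $\ell:=\varphi+D$ satisfies (5.1) with $c=D$, and $\sup_{x,y}\ell([x,y])=2c$. ■

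## 6. The spectral radius

Let $E$ be a multiplicative subsemigroup of a complex Banach algebra, and let $r$ denote the spectral radius. Following [13], we say that $r$ is *submultiplicative* on $E$ if $r(xy)\le r(x)r(y)$ for all $x,y\in E$. We say that it is *permutable* on $E$ if $r(xyz)=r(yxz)$ for all $x,y,z\in E$.

Permutability is known to imply submultiplicativity. Longstaff and Radjavi [13] proved the converse for certain semigroups of Hilbert space operators, among them semigroups of compact operators and semigroups of normal operators. Submultiplicativity up to a constant factor is studied in [16]. Since the elements of $E$ may be noninvertible or quasinilpotent, we need here both the absence of inverses and the value $-\infty$ permitted in section 2.

**THEOREM 6.1** *Let $E$ be a multiplicative subsemigroup of a complex Banach algebra.*

(a) *If $K\ge1$ and $r(xy)\le Kr(x)r(y)$ for all $x,y\in E$, then $r(xyz)\le K^2r(yxz)$ for all $x,y,z\in E$.*

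(b) *The following conditions are equivalent:*

&emsp;(i) *$r$ is submultiplicative on $E$.*

&emsp;(ii) *For every $x\in E$, there exists a multiplicative function $\chi:E\to[0,\infty[$ such that $\chi\le r$ on $E$ and $\chi(x)=r(x)$.*

&emsp;(iii) *$r$ is permutable on $E$.*

*Proof* (a) Since $r(x^m)=r(x)^m$, the function $S:=\log r$ is $(\log K)$-sublinear on $E$. Apply Lemma 2.3(a) with $d=1$.

(b) If (i) holds, apply Corollary 3.2 to $S:=\log r$ with $\delta=0$, and put $\chi:=\exp L$. This gives (ii). Next, (ii) implies (iii), because $\chi(xyz)=\chi(yxz)$ for every multiplicative $\chi$.

For the known implication from (iii) to (i), note that (iii) and the identity $r(uv)=r(vu)$ allow any two adjacent factors of a product to be exchanged. Hence
$$r(xy)^m=r(x^my^m)\le\|x^m\|\,\|y^m\|.$$
Taking $m$th roots and letting $m\to\infty$ gives (i). ■
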